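# THE COLD LIMIT OF THE GUMBEL-RAO GRADIENT ESTIMATOR BY ONE INTEGRATION BY PARTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Gumbel-Rao estimator propagates gradients through a categorical sample by averaging the Jacobian of a tempered softmax over all noise values that produce that sample. As the temperature vanishes, it is known to converge to a closed-form estimator called ZGR. The existing proof controls the diverging Jacobian using the multivariate logistic distribution and a nonlinear, temperature-dependent change of variables. We prove the same theorem, for any number of categories and any differentiable loss, by integrating by parts once. This replaces the Jacobian with the softmax itself, which is bounded and has an immediate limit. Only a boundary term survives, and the ZGR formula can be read off from it.

## 1 INTRODUCTION

Training a model with discrete random variables requires an estimate of the gradient of its expected loss. A common approach writes a categorical sample as the argmax of Gumbel-perturbed logits and differentiates a softmax with temperature $t$ in its place (Jang et al., 2017; Maddison et al., 2017). Paulus et al. (2021) reduced the variance of the straight-through version of this method by conditioning on the sample, obtaining the Gumbel-Rao (GR) estimator.

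The main theorem of *Cold Rao-Blackwellized Straight-Through Gumbel-Softmax Gradient Estimator* (Anonymous, Theorem 1), henceforth the *source paper*, states that GR has an explicit limit as $t\to0$, named ZGR. The result also appears in Shekhovtsov (2023).

A second line of work designs estimators directly from accuracy requirements. ReinMax (Liu et al., 2023) comes from a second-order quadrature rule, and at unit temperature its formula coincides with ZGR. Wang & Bui (2026) reduce its variance, Hooper & Shekhovtsov (2026) axiomatize a family of straight-through estimators, and He & Wu (2026) characterize ReinMax by symmetry and exactness on quadratics. Such constructions explain why the formula is a good estimator. That GR converges to it is a separate, analytic statement.

The difficulty in that statement is that the softmax Jacobian tends to zero almost everywhere but has size $1/t$ near ties, so the limit cannot be taken under the expectation. We remove the difficulty by moving the derivative onto the noise density. Table 1 compares this argument with that of the source paper, the only earlier proof known to us. The comparison refers to the anonymous manuscript; we have not examined the appendix of Shekhovtsov (2023).

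**Table 1:** Ingredients of the two proofs of Theorem 1.

| Ingredient | Source paper, its eqs. (29)–(57) | This paper, eqs. (9)–(12) |
|---|---|---|
| Auxiliary lemma | Gumbel differences are multivariate logistic | None |
| Removing the $1/t$ singularity | Nonlinear substitution depending on $t$ and the other coordinates | Integration by parts |
| Pointwise limits | Transformed Jacobian entries (three cases), inverse substitution, conditional density | Softmax at one or two maxima |
| Domination | Bounds on transformed entries and on a conditional density | A weighted average is bounded |

The technique itself is classical. Exchanging a derivative between a function and a density underlies Stein's identity (Stein, 1981) and the differentiation of perturbed maximizers (Berthet et al., 2020). Boundary terms in gradient estimation appear in Lee et al. (2018) and Ren & Fu (2025). Our contribution is to apply it on the single region where the argmax equals the observed sample.

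## 2 Background

Let $x\in\mathcal K=\{0,\dots,K-1\}$ be drawn with probabilities $p_k$, and put $\theta_k=\log p_k$. We take all $p_k>0$. This loses nothing, since a category of probability zero has zero softmax weight and can be deleted.

Write $\phi(k)$ for the $k$-th one-hot vector, and let $\mathcal L\colon\mathbb R^K\to\mathbb R$ be differentiable. The row vector $J_\phi=J_\phi(x)$, with entries $J_{\phi_k}$, is the derivative of $\mathcal L$ at $\phi(x)$. We express all estimators in the logits $\theta$, with $p=\operatorname{softmax}(\theta)$. For another parameter $\eta$, multiply on the right by $\mathrm d\theta/\mathrm d\eta$. Let $\bar J=\sum_k p_kJ_{\phi_k}$.

**ST** The straight-through estimator (Bengio et al., 2013) differentiates the mean embedding $p$:

$$J^{\rm ST}_{\theta_i}=J_\phi\frac{\partial p}{\partial\theta_i}=p_i(J_{\phi_i}-\bar J).\tag{1}$$

**DARN** The estimator of Gregor et al. (2014), centered at the mean embedding, is

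$$J^{\rm DARN}_{\theta_i}=J_\phi(\phi(x)-p)\frac{\partial\log p_x}{\partial\theta_i}=(J_{\phi_x}-\bar J)(\delta_{ix}-p_i).\tag{2}$$

**Gumbel-max** Let $Y=\theta+G$, where the $G_k$ are independent standard Gumbel variables. The cdf $F_k$ and density $f_k$ of $Y_k$ satisfy

$$F_k(u)=e^{-p_ke^{-u}},\qquad f_k(u)=p_ke^{-u}F_k(u),\qquad \prod_kF_k(u)=e^{-e^{-u}}.\tag{3}$$

The joint density is $f(y)=\prod_kf_k(y_k)$. Up to ties, which have probability zero, $\arg\max_kY_k=x$ exactly when $Y$ lies in the *cell*

$$C=\{y:\ y_j<y_x\text{ for all }j\ne x\}.$$

This happens with the intended probability:

$$\int_Cf\,\mathrm dy=\int_{\mathbb R}f_x\prod_{j\ne x}F_j\,\mathrm du=p_x\int_{\mathbb R}e^{-u}e^{-e^{-u}}\mathrm du=p_x.\tag{4}$$

**GR** With $\operatorname{softmax}_t(y)=\operatorname{softmax}(y/t)$, the Gumbel-Rao estimator is

$$J^{\rm GR}_{\theta_i}=J_\phi\,\mathbb E\big[\partial_i\operatorname{softmax}_t(Y)\,\big|\,Y\in C\big],\qquad \partial_i=\frac{\partial}{\partial y_i}.\tag{5}$$

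As in eq. (8) of the source paper, the derivative in $\theta$ is taken at fixed $G$, before conditioning.

## 3 Method

We first show the idea with two categories and then state the general result. The proofs are in Appendix A and do not depend on the binary computation.

### 3.1 Binary Case

Let $\sigma$ be the logistic sigmoid, $\sigma_t(u)=\sigma(u/t)$ and $\eta=\theta_1-\theta_0$. The difference $U=Y_1-Y_0$ has density $q(u)=\sigma'(u-\eta)$, and the relaxed sample is $\sigma_t(U)$. The event $x=0$ is $U<0$, so GR requires the integral

$$\int_{-\infty}^0\sigma_t'(u)\,q(u)\,\mathrm du=\tfrac12q(0)-\int_{-\infty}^0\sigma_t(u)\,q'(u)\,\mathrm du.\tag{6}$$

On the right, $q'$ is integrable and $\sigma_t(u)$ decreases to zero for $u<0$. The limit is therefore $\frac12q(0)=\frac12p_0p_1$, in agreement with the leading term of Proposition 1 in the source paper.

### 3.2 General Categorical Case

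With more categories, the same computation applies along one coordinate of the cell.

**Theorem 1** (ZGR; Theorem 1 of the source paper)**.** *For every $K$, $p$, differentiable $\mathcal L$ and sample $x$, the limit $J^{\rm ZGR}_\theta=\lim_{t\to0^+}J^{\rm GR}_\theta$ exists, and*

$$J^{\rm ZGR}_{\theta_i}=\begin{cases}\frac12(J_{\phi_i}-J_{\phi_x})\,p_i&\text{if }i\ne x,\\[3pt]-\frac12\sum_{j\ne x}(J_{\phi_j}-J_{\phi_x})\,p_j&\text{if }i=x.\end{cases}\tag{7}$$

The proof accounts for each factor. The boundary term lives on the face of $C$ where $i$ ties with $x$. There the cold softmax moves half of its weight from $x$ to $i$, which gives $\frac12(J_{\phi_i}-J_{\phi_x})$. The density integrates to $p_xp_i$ over this face, and conditioning divides by $p_x$.

Very few properties of the softmax are used, so the conclusion holds for other relaxations too.

**Corollary 1.** *Let $r_t$ map $\mathbb R^K$ into the probability simplex. Suppose that each $r_t$ has bounded continuous first derivatives and is unchanged by adding a constant to all coordinates. Suppose also that, for every $y$, $r_t(y)$ tends to the uniform distribution on the maximizing coordinates of $y$ as $t\to0^+$. Then Theorem 1 holds with $r_t$ in place of $\operatorname{softmax}_t$.*

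For completeness, we also derive from (7) the two principal properties of ZGR established in the source paper (its Proposition 2 and Theorem 2).

**Proposition 1.** *The estimators (1), (2) and (7) satisfy*

$$J^{\rm ZGR}=\tfrac12\big(J^{\rm ST}+J^{\rm DARN}\big).\tag{8}$$

**Theorem 2.** *If $\mathcal L$ is a polynomial of degree at most two, then $\mathbb E[J^{\rm ZGR}_\theta]$ is the gradient of the expected loss.*

## 4 Discussion / Conclusion

The cold limit of GR is a boundary term. Its derivation needs the Gumbel density, one integration by parts, and dominated convergence for a uniformly bounded function. The argument also separates the roles of the two components of GR: the noise supplies the weights $p_i$, while the relaxation supplies only the factor $\frac12$, through the way it splits a two-way tie.

## Reproducibility Statement

This paper contains no experiments. Appendix A proves every numbered statement from the definitions and elementary identities of Section 2, without using any result of the source paper.

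## References

Anonymous. Cold Rao-Blackwellized straight-through Gumbel-softmax gradient estimator. Manuscript under double-blind review.

Yoshua Bengio, Nicholas Léonard, and Aaron Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. *arXiv:1308.3432*, 2013.

Quentin Berthet, Mathieu Blondel, Olivier Teboul, Marco Cuturi, Jean-Philippe Vert, and Francis Bach. Learning with differentiable perturbed optimizers. In *NeurIPS*, 2020.

Karol Gregor, Ivo Danihelka, Andriy Mnih, Charles Blundell, and Daan Wierstra. Deep autoregressive networks. In *ICML*, 2014.

Donghan He and Luhuan Wu. Extending pathwise gradients to discrete random variables via finite-order relaxation. *arXiv:2610.07786*, 2026.

James Hooper and Alexander Shekhovtsov. Generalized and optimal straight-through estimators. In *AISTATS*, pp. 3187–3195, 2026.

Eric Jang, Shixiang Gu, and Ben Poole. Categorical reparameterization with Gumbel-softmax. In *ICLR*, 2017.

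Wonyeol Lee, Hangyeol Yu, and Hongseok Yang. Reparameterization gradient for non-differentiable models. In *NeurIPS*, 2018.

Liyuan Liu, Chengyu Dong, Xiaodong Liu, Bin Yu, and Jianfeng Gao. Bridging discrete and backpropagation: Straight-through and beyond. In *NeurIPS*, 2023.

Chris J. Maddison, Andriy Mnih, and Yee Whye Teh. The concrete distribution: A continuous relaxation of discrete random variables. In *ICLR*, 2017.

Max B. Paulus, Chris J. Maddison, and Andreas Krause. Rao-Blackwellizing the straight-through Gumbel-softmax gradient estimator. In *ICLR*, 2021.

Xingyu Ren and Michael C. Fu. Generalizing the generalized likelihood ratio method through a push-out Leibniz integration approach. *arXiv:2504.19366*, 2025.

Alexander Shekhovtsov. Cold analysis of Rao-Blackwellized straight-through Gumbel-softmax gradient estimator. In *ICML*, pp. 30931–30955, 2023.

Charles M. Stein. Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics*, 9(6):1135–1151, 1981.

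Daniel Wang and Thang D. Bui. Beyond ReinMax: Low-variance gradient estimators for discrete latent variables. *TMLR*, 2026.

## A Proofs

### A.1 General Categorical Case

**Theorem 1** (ZGR)**.** *For every $K$, $p$, differentiable $\mathcal L$ and sample $x$,*

$$\lim_{t\to0^+}J^{\rm GR}_{\theta_i}=\begin{cases}\frac12(J_{\phi_i}-J_{\phi_x})\,p_i&\text{if }i\ne x,\\[3pt]-\frac12\sum_{j\ne x}(J_{\phi_j}-J_{\phi_x})\,p_j&\text{if }i=x.\end{cases}$$

*Proof.* Fix $x$, put $d_k=J_{\phi_k}-J_{\phi_x}$, and define

$$h_t(y)=J_\phi\operatorname{softmax}_t(y)-J_{\phi_x}=\frac{\sum_kd_k\,e^{(y_k-y_x)/t}}{\sum_ke^{(y_k-y_x)/t}}.\tag{9}$$

This is a weighted average of the $d_k$, so $|h_t|\le\max_k|d_k|$ for all $t$.

Let $i\ne x$, and let $B=\{y:\ y_i=y_x,\ y_j<y_x\text{ for all }j\ne i,x\}$ be the corresponding face of $C$. We parametrize $B$ by $y_{\neg i}$, the coordinates other than $y_i$. Starting from (4) and (5), integrate by parts in $y_i\in(-\infty,y_x)$:

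$$p_xJ^{\rm GR}_{\theta_i}=\int_Cf\,\partial_ih_t\,\mathrm dy=\int_Bh_t\,f\,\mathrm dy_{\neg i}-\int_Ch_t\,\partial_if\,\mathrm dy.\tag{10}$$

To justify this, note that $f_i$ rises from $0$ to $1/e$ and then falls to $0$. Hence there is no term at $-\infty$, and $\int|\partial_if|\,\mathrm dy=\int|f_i'|\,\mathrm du=2/e$. Also $\partial_ih_t=(d_i-h_t)\operatorname{softmax}_t(y)_i/t$ is bounded for fixed $t$, so Fubini's theorem applies to both integrals over $C$.

As $t\to0^+$, every exponential in (9) with $y_k<y_x$ vanishes. Since $d_x=0$,

$$h_t\to0\ \text{ on }C,\qquad h_t\to\tfrac12d_i\ \text{ on }B.\tag{11}$$

By (3), with $v=e^{-u}$, the mass of the face is

$$\int_Bf\,\mathrm dy_{\neg i}=\int_{\mathbb R}f_xf_i\prod_{j\ne i,x}F_j\,\mathrm du=p_xp_i\int_0^\infty ve^{-v}\,\mathrm dv=p_xp_i.\tag{12}$$

Both terms on the right of (10) thus integrate the uniformly bounded $h_t$ against an integrable function that does not depend on $t$. Dominated convergence gives $p_xJ^{\rm GR}_{\theta_i}\to\frac12d_i\,p_xp_i$, which is the case $i\neq x$.

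Finally, $h_t$ depends only on differences of coordinates, so $\sum_k\partial_kh_t=0$. Therefore $J^{\rm GR}_{\theta_x}=-\sum_{j\ne x}J^{\rm GR}_{\theta_j}$, which gives the case $i=x$. □

### A.2 Consequences

**Corollary 1.** *Theorem 1 holds for every relaxation $r_t$ satisfying the conditions in Section 3.2.*

*Proof.* Put $h_t=J_\phi r_t-J_{\phi_x}$. It is a weighted average of the $d_k$, has bounded continuous derivatives for each $t$, satisfies (11), and depends only on differences of coordinates. The preceding proof uses nothing else about $h_t$. □

**Proposition 1.** $J^{\rm ZGR}=\frac12(J^{\rm ST}+J^{\rm DARN})$.

*Proof.* For $i\ne x$, adding (1) and (2) gives $p_i(J_{\phi_i}-J_{\phi_x})=2J^{\rm ZGR}_{\theta_i}$. The coordinates of each of the three estimators sum to zero, so the identity also holds for $i=x$. □

**Theorem 2.** *If $\mathcal L$ is a polynomial of degree at most two, then $\mathbb E[J^{\rm ZGR}_\theta]$ is the gradient of the expected loss.*

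*Proof.* We use the quadrature argument that Liu et al. (2023) gave for ReinMax. Averaging (7) over $x$ yields

$$\mathbb E[J^{\rm ZGR}_{\theta_i}]=\sum_{j\ne i}p_ip_j\,\frac{J_\phi(i)+J_\phi(j)}2\,\big(\phi(i)-\phi(j)\big).\tag{13}$$

The derivative of $\mathcal L$ is affine, so the trapezoidal rule integrates it exactly along the segment from $\phi(j)$ to $\phi(i)$. Hence (13) equals

$$\sum_jp_ip_j\big(\mathcal L(\phi(i))-\mathcal L(\phi(j))\big)=\frac{\partial}{\partial\theta_i}\sum_jp_j\,\mathcal L(\phi(j)),$$

where we used $\partial p_j/\partial\theta_i=p_j(\delta_{ij}-p_i)$. □
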